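# The least number of gradient evaluations needed to minimise a self-concordant function

Claude

*Autonomous unpublished manuscript*

Variable metric methods aim to obtain the progress of Newton's method from gradients alone. This paper determines how far that is possible, in the worst case and in exact arithmetic, for self-concordant functions of $n$ variables whose initial Hessian is given. To reduce the excess over the minimum from $\Delta$ to 1, it is necessary and sufficient to make $(9/16+o(1))\,n\Delta/\ln n$ evaluations, as $n$ and $\Delta/\ln n$ tend to infinity. The best guaranteed progress comes in cycles, each costing about $n$ evaluations and gaining about $(16/9)\ln n$. Neither randomisation nor free exact line searches improve on this.

## 1. Introduction

Murtagh and Sargent (1970) studied the symmetric rank-one formula, which can recover the Hessian of a quadratic from $n$ independent steps without line searches. They wished to know which strategy needs the fewest evaluations on general functions, and whether minimisation along each line repays its cost. On their largest problems they noticed cycles, in which about $n$ steps of little gain were followed by a large decrease. They suggested that the curvature information collected in one cycle carries the search to a place where that information no longer holds.

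This raises a question about all gradient methods. Could a better scheme keep its matrix up to date as it goes, and so pay for the $n$ dimensions only once? If not, for how long does a Hessian remain useful?

The self-concordant functions of Nesterov and Nemirovskii (1994) are the natural setting, since their definition favours no metric. Newton's method reduces the excess over the minimum from $\Delta$ to 1 in $O(\Delta)$ steps, whatever the dimension or conditioning. Forming each Hessian by differences therefore costs $O(n\Delta)$ gradients, whereas an ideal variable metric method might be hoped to need $O(n+\Delta)$. We show that only a logarithmic factor can be saved, and we find the exact leading constant.

Convergence bounds for variable metric methods have been given by Gao and Goldfarb (2019), Rodomanov and Nesterov (2022), Jin and Mokhtari (2025) and Kumada, Marumo and Takeda (2026). Their explicit rates depend on further quantities, such as a condition number or a constant of strong self-concordance. Reuse of one Hessian over several steps goes back to Shamanskii (1967) and Brent (1973); see also Doikov, Chayti and Jaggi (2023). Deng and Wang (2000) reuse it as a preconditioner, as we shall do.

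As for lower bounds, Nemirovsky and Yudin (1983) treated strongly convex functions with condition number $\kappa$. In their bound $\min(n,\sqrt\kappa)$, divided by its logarithm, multiplies the logarithm of the reduction in error, and this is the closest precedent for the form of our result. Braverman, Hazan, Simchowitz and Woodworth (2020) showed that randomised methods need order $n$ gradients for one badly conditioned quadratic, and we use their description of a Wishart matrix after adaptive queries. We know of no earlier lower bound of order $n\Delta/\ln n$ for self-concordant functions.

The constant comes from two new facts. Along the Newton path, all but a few eigenvalues of the Hessian decay at logarithmic rate at most $9/8$ per unit decrease of the function. There is also an explicit self-concordant valley in which this rate is attained in every transverse direction.

## 2. The functions and the methods

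Write $g(x)$ and $H(x)$ for the gradient and Hessian of $f$, and put

$$\|h\|_x=(h^TH(x)h)^{1/2},\qquad \lambda(x)=(g(x)^TH(x)^{-1}g(x))^{1/2}.$$

A $C^3$ function on an open convex set is *self-concordant* if $H$ is positive-definite, $f$ tends to infinity at any boundary point of the set, and

$$|\nabla^3f(x)[h,h,h]|\le 2\|h\|_x^3. \tag{1}$$

We use the following standard facts (Nesterov, 2018, Section 5.1). Sums and invertible affine substitutions preserve (1), and (1) implies $|\nabla^3f[u,h,h]|\le2\|u\|_x\|h\|_x^2$. Let $r=\|x'-x\|_x$ and $\omega(r)=r-\ln(1+r)$. Points with $r<1$ lie in the domain, and

$$\omega(r)\le f(x')-f(x)-g(x)^T(x'-x)\le\omega(-r), \tag{2}$$

$$(1-r)^2H(x)\preceq H(x')\preceq(1-r)^{-2}H(x). \tag{3}$$

Here (3) and the upper bound in (2) require $r<1$. Finally, if $f^*$ is the minimum value,

$$\lambda(x)\le\tfrac12\quad\text{implies}\quad f(x)-f^*\le\omega(-\tfrac12)<\tfrac15. \tag{4}$$

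The functions to be minimised are self-concordant, finite on all of $R^n$, attain their minimum, and satisfy $f(x_0)-f^*\le\Delta$. A method is given $x_0$, $H(x_0)$ and $\Delta$. It may call for $f$ and $g$ at any point at unit cost, or for $f$, $g$ and $H$ at cost $w\ge1$. The case $w=\infty$ is that of gradient methods. Arithmetic is exact and free.

Let $N(n,w,\Delta)$ be the least budget within which some method, possibly randomised, returns a point with $f\le f^*+1$, with probability at least $\frac12$ for every such function.

For the lower bound we also allow *extended calls*, at the same prices. Call $i$ names an affine subspace $\mathcal A_i$, contained in the affine hull of $\mathcal A_{i-1}$ and one further point, with $\mathcal A_0=\{x_0\}$. It returns its information at every point of $\mathcal A_i$. An exact search along a line through the current point is then a single call.

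Below, $|\cdot|$ is the Euclidean norm. The letter $C$ and the symbol $O$ refer to absolute constants.

## 3. The number of evaluations required

**Theorem:**

*There are constants $C$ and $m_0$ with the following property. Suppose that $m=\min(n,\lfloor w\rfloor)\ge m_0$, and put*

$$D_\pm=\tfrac{16}{9}\ln m\pm C\ln\ln m,\qquad \epsilon=C/\sqrt{\ln m}.$$

*Then for every $\Delta>0$,*

$$(1-\epsilon)\,m\left\lfloor\frac{\Delta}{D_+}\right\rfloor\ \le\ N(n,w,\Delta)\ \le\ (1+\epsilon)\,m\left\lfloor\frac{\Delta}{D_-}\right\rfloor+\epsilon m. \tag{5}$$

*The upper bound is attained by a deterministic method. The lower bound remains valid when extended calls of dimension at most $m/\ln m$ are allowed.*

The upper bound is proved in Sections 4 and 5, and the lower bound in Sections 6 and 7. Three consequences should be noted.

(i) If $m\to\infty$ and $\Delta/\ln m\to\infty$, then
$$N\sim\frac{9}{16}\,\frac{m\Delta}{\ln m}.$$

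(ii) If $\Delta=\frac{16}{9}\gamma\ln m$, where $\gamma>0$ is fixed and not an integer, then $N/m\to\lfloor\gamma\rfloor$ as $m\to\infty$. The optimal cost is thus a staircase.

(iii) If $\Delta\to\infty$ and $m\ge e^{9\Delta/16}$, then
$$\ln N=\tfrac{9}{16}\Delta+O(\ln\Delta).$$

The first two follow at once from (5). For the upper bound in (iii), use Lemma 2 below with $D=\Delta+2$. For the lower bound, apply Section 7 with $m$ replaced by $\lfloor e^{9\Delta/16}\Delta^{-C}\rfloor$, for which $D_+\le\Delta$.

## 4. Decay of curvature information

Consider the Newton path from $x_0$, parametrised by length $s$ in the local norm:

$$\dot x=u=-H^{-1}g/\lambda.$$

This path was used for unconstrained minimisation by Dvurechensky and Nesterov (2018). Level sets are compact, so it can be continued while $\lambda>0$. Since $\dot g=-g/\lambda$, we have $g=\theta g_0$ along it, where $g_0=g(x_0)$. Put $a=-\frac12\nabla^3f[u,u,u]$, so that $|a|\le1$. Differentiation gives

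$$\dot f=-\lambda,\qquad \frac{d}{ds}\ln\theta=-\frac1\lambda,\qquad \dot\lambda=a\lambda-1. \tag{6}$$

**Lemma 1:**

*Let $D\ge1$ and $\frac12<\lambda(x_0)\le3D$. Follow the path until $f$ has decreased by $D$ or $\lambda=\frac12$, whichever comes first. On this arc $\lambda\le4D$ and $\theta\ge e^{-4D}$. The eigenvalues $\mu_1\le\dots\le\mu_n$ of $H(x_0)^{-1}H(x)$ satisfy*

$$\mu_1\ge e^{-4D},\qquad \mu_n\le CD^2,\qquad \mu_j\ge C^{-1}D^{-4/3}e^{-9D/8}\quad(j\ge D). \tag{7}$$

*Proof:*

On the arc $\lambda\ge\frac12$ and $\int\lambda\,ds\le D$. Its length is therefore at most $2D$, and $\int ds/\lambda\le4D$. Also $\dot\lambda\le-\dot f$, so $\lambda\le4D$.

Let $h$ be a unit vector orthogonal to $u$, both in the local metric. Apply (1) to the two unit vectors $\sqrt{2/3}\,u\pm\sqrt{1/3}\,h$ and average. The terms odd in $h$ cancel, leaving

$$\sqrt{2/3}\,\bigl(\tfrac43a-\nabla^3f[u,h,h]\bigr)\le2.$$

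Substituting for $a$ from (6), we obtain

$$-\nabla^3f[u,h,h]\le\sqrt6-\frac{4}{3\lambda}-\frac43\frac{\dot\lambda}{\lambda}\le\frac98\lambda-\frac43\frac{\dot\lambda}{\lambda}. \tag{8}$$

The last step is the inequality $\frac98\lambda+\frac4{3\lambda}\ge\sqrt6$.

Now fix a subspace $V$ of dimension $j$. The derivative of $\ln\det H|_V$ is the sum of $\nabla^3f[u,h,h]$ over a locally orthonormal basis of $V$. The basis can be chosen so that $j-1$ of its members are orthogonal to $u$, and the remaining member contributes at least $-2$. Integrating (8),

$$\ln\frac{\det H(x_0)|_V}{\det H(x)|_V}\le(j-1)\bigl(\tfrac98D+\tfrac43\ln 6D\bigr)+4D.$$

Take $V$ to be spanned by the first $j$ eigenvectors at the point $x$. The left side is then at least $-j\ln\mu_j$, which gives both lower bounds in (7).

For the upper bound let $\|h\|_{x_0}=\frac12$. By (2),

$$f(x_0\pm h)\le f(x_0)+\tfrac12\lambda(x_0)+1.$$

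At a point $x$ of the arc, (2) also gives

$$f(x_0\pm h)\ge f(x)+\theta g_0^T(x_0-x\pm h)+\omega(\|x_0\pm h-x\|_x).$$

Here $g_0^T(x_0-x)\ge0$ by convexity, and $|\theta g_0^Th|\le\frac12\lambda(x_0)$. Hence $\omega(\|x_0\pm h-x\|_x)\le4D+1$ for both signs, and so $\|h\|_x=O(D)$. Q.E.D.

## 5. An algorithm attaining the bound

One cycle starts from a point, again called $x_0$, and a matrix $B$ with $\frac12B\preceq H(x_0)\preceq2B$. It has a large parameter $D$. Put $\delta=D^{-2}$ and $\theta_i=\exp(-i\delta/(4D))$.

(i) If $l=(g_0^TB^{-1}g_0)^{1/2}\ge2D+2$, end the cycle at $x_0-B^{-1}g_0/(2l)$.

(ii) Otherwise, for $i=0,1,\dots,\lceil16D^4\rceil$, set $x_{i+1}=x_i+p$, where $p$ is an approximate solution of
$$H(x_i)p=\theta_{i+1}g_0-g(x_i). \tag{9}$$
It is found by a fixed number of conjugate-gradient iterations, preconditioned by $B$, with differences of gradients in place of products with $H(x_i)$.

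(iii) End the cycle as soon as $f(x_{i+1})\le f(x_0)-D+1$.

**Lemma 2:**

*For sufficiently large $D$, the cycle can be carried out with at most $D^Ce^{9D/16}$ evaluations so that one of the following holds:*

(a) *it evaluates a point with $f\le f^*+1$;*

(b) *it ends at a point $x'$ with $f(x')\le f(x_0)-D+1$ and $e^{-5D}B\preceq H(x')\preceq e^{5D}B$.*

*Proof:*

The step in (i) has local length at most $1/\sqrt2$, so (2) and (3) give (b). If (i) does not apply, then $\lambda(x_0)\le3D$. By (4) we may assume that $\lambda(x_0)>\frac12$, so Lemma 1 applies.

Let $\xi_i$ be the point of the arc with parameter $\theta_i$, for as long as there is one. The last such index is at most $16D^4$. By (6), consecutive points $\xi_i$ are at most $\delta$ apart along the arc, and the last is within $\delta$ of its end.

Suppose that $\|x_i-\xi_i\|_{\xi_i}\le\delta$, as is true for $i=0$. All the Hessians near this part of the arc agree to within a factor $1+O(\delta)$. Since the right side of (9) is $g(\xi_{i+1})-g(x_i)$, the exact solution of (9) is $\xi_{i+1}-x_i+O(\delta^2)$ in the local norm. Its length is at most $2\delta+O(\delta^2)$. A solution with relative error $\frac14$ in that norm therefore gives $\|x_{i+1}-\xi_{i+1}\|_{\xi_{i+1}}\le\delta$.

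We next count the evaluations needed for this accuracy. Use coordinates in which $B=I$. The eigenvalues of $H=H(x_i)$ satisfy (7) up to constant factors. By (3), for a unit vector $v$,

$$\bigl(g(x_i+\eta v)-g(x_i)\bigr)/\eta=Hv+O(\eta D^3).$$

Take $v_1$ along the right side of (9). Having measured the difference quotient $y_k$ for $v_k$, replace each component $v_j^Ty_k$ with $j<k$ by $v_k^Ty_j$. Obtain $v_{k+1}$ by orthonormalising $y_k$ against $v_1,\dots,v_k$, stopping if nothing remains.

After $k$ steps there is a symmetric matrix $\tilde H$ with $\tilde Hv_j=y_j$ for $j\le k$ and $\|\tilde H-H\|=O(\sqrt k\,\eta D^3)$. The $v_j$ span its Krylov space, so its $k$th conjugate-gradient iterate can be computed. We fix $\eta$ in advance so that $\|\tilde H-H\|\le e^{-6D}$.

The relative error of that iterate is at most the maximum of $|P|$ on the spectrum of $\tilde H$, for any polynomial $P$ of degree $k$ with $P(0)=1$. Following Axelsson and Lindskog (1986), give $P$ a linear factor vanishing at each eigenvalue of index less than $D$. On the spectrum these factors have product at most $e^{5D^2}$ in modulus.

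By (7), the remaining eigenvalues lie in an interval whose end points have ratio $O(D^{10/3}e^{9D/8})$. A Chebyshev factor of degree $O(D^{11/3}e^{9D/16})$ thus makes $|P|\le\frac15$ on the spectrum. This gives relative error at most $\frac14$ in (9), and proves the count.

Unless the cycle ends earlier, in which case (b) holds, some $x_i$ comes within $O(\delta)$ of the end of the arc. Their function values differ by $O(\delta D)<\frac12$. If the arc ended with a decrease of $D$, we have (b). If it ended with $\lambda=\frac12$, then (4) gives (a). Q.E.D.

After outcome (b), a new matrix $B$ can be obtained for a cost of at most $m+1$. We either buy the Hessian or form it from $n$ differences. The bounds in (b), with (3), tell us in advance how short the difference steps must be.

Choose $D=\frac{16}{9}\ln m-C_1\ln\ln m$, with $C_1$ so large that a cycle costs at most $m/\ln m$. Choose $C$ in the theorem so that $D_-\le D-1$. Run $K+1$ cycles, where $K=\lfloor\Delta/D_-\rfloor$, and return the best point evaluated. Any calculation which breaks down simply ends the run.

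The cycles cannot all have outcome (b), since the total decrease would then exceed $\Delta$. The first that does not has outcome (a). The total cost is at most $K(m+1)+(K+1)m/\ln m$, which proves the upper bound in (5).

## 6. A family of curving valleys

The lower bound is built from a function for which (8) is an equality. Put $\nu=32/27$.

**Lemma 3:**

*In every dimension, the function*

$$F(t,y)=-\tfrac43\ln\bigl(1-|y|^2t^{-4/3}\bigr)-\nu\ln t \tag{10}$$

*is self-concordant on the set $t>0$, $|y|<t^{2/3}$.*

This is proved in Appendix 1. Along the axis $y=0$ the function is $-\nu\ln t$, while its transverse curvature is proportional to $t^{-4/3}$. The ratio of the two rates is $9/8$.

We now join $K+1$ copies of this valley, each with a new axis and a new cross-section. We work in $R^m$, with $x=(t,y)$ and $x_0=0$. Let $K\ge1$, let $m$ be large, and put

$$L=\ln m,\qquad R=L^{10}m^{3/2},\qquad T_k=R^k,\qquad \tau_k=LT_k.$$

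Write an $(m-1)\times m$ matrix as $G=[\,b\ \ A\,]$, with $b$ its first column, and put $\zeta=-A^{-1}b$. Call $G$ *regular* if

$$\|G\|\le3\sqrt m,\qquad\|A^{-1}\|\le L\sqrt m,\qquad \sqrt m/L\le|\zeta|\le L\sqrt m. \tag{11}$$

Given regular matrices $G_1,\dots,G_K$, define linear functions of $x$ by $z_0=y$ and

$$\hat x_k=(\beta_kt,\ z_{k-1}),\qquad z_k=L^5\sqrt m\;G_k\hat x_k,\qquad \beta_k=L^{-2}m^{-1/2}\tau_k^{-1/3}.$$

The maps $x\mapsto\hat x_k$ and $x\mapsto(t,z_k)$ are invertible, and

$$z_{k-1}=\beta_kt\,\zeta_k+L^{-5}m^{-1/2}A_k^{-1}z_k. \tag{12}$$

The $k$th valley is $F_k(x)=F(t+T_k,z_k)$. Its domain is the convex set

$$E_k=\{t>-T_k,\ q_k<1\},\qquad q_k=|z_k|^2(t+T_k)^{-4/3}.$$

Suppose that $x\in E_k$ and $\tau_k\le t\le2\tau_k$, and write $\rho=\tau_k^{2/3}$. Then $|z_k|\le3\rho$. From (11) and (12),

$$|z_{k-1}|\le(2L^{-1}+3L^{-4})\rho,\qquad |z_{k+1}|\le12L^5m\rho.$$

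Since $T_{k+1}^{2/3}=L^6m\rho$, it follows that

$$q_{k-1}=O(L^{-2}),\qquad q_{k+1}=O(L^{-2}) \tag{13}$$

whenever these are defined. On this slab, therefore, $E_k$ lies well inside both its neighbours.

At $t=\tau_k$, with $k\ge1$, we have $|z_k|\le2\rho$. Then (12) gives $|\hat x_k|\ge(L^{-3}-2L^{-4})\rho\ge\frac12L^{-3}\rho$. Hence

$$x\in E_k,\ t=\tau_k\quad\text{implies}\quad |G_k\hat x_k|\le4L^{-2}m^{-1/2}|\hat x_k|. \tag{14}$$

Let $\Omega$ be the set which agrees with

- $E_0$ for $t\le2\tau_0$,
- $E_k\cap E_{k+1}$ for $\tau_k\le t\le2\tau_{k+1}$, where $0\le k<K$,
- $E_K$ for $t\ge\tau_K$.

By (13) these descriptions agree where they overlap. Thus $\Omega$ is open, contains 0, and has non-empty bounded convex sections for all $t>-1$. The support functions of the sections are concave in $t$ on overlapping intervals, and so are concave throughout. Hence $\Omega$ is convex.

Fix a smooth function $\psi$ with values in $[0,1]$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Put

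$$\psi_k(t)=\psi(t/\tau_{k-1})\bigl(1-\psi(t/\tau_{k+1})\bigr),$$

omitting the first factor when $k=0$ and the second when $k=K$. Put also

$$\phi_k(t)=-\nu\ln\frac{t+T_k}{t+L\tau_{k+1}}\quad(k<K),\qquad \phi_K(t)=-\nu\ln(t+T_K).$$

On $\Omega$ define

$$f(x)=\phi(t)-\frac43\sum_{k=0}^K\psi_k(t)\ln(1-q_k),\qquad \phi(t)=\sum_{k=0}^K\phi_k(t)+\frac{t}{L^2\tau_K}, \tag{15}$$

where terms with $\psi_k=0$ are left out. The part of $\Omega$ with $t\le\tau_k$, and the restriction of $f$ to it, depend only on $G_1,\dots,G_k$.

We have $f\ge\phi$, and $\phi$ is decreasing for $t\le L\tau_K$. For $t\ge2\tau_K$ we have $f=\phi$ on the axis $z_K=0$. Hence $f^*=\min\phi$, which is independent of the matrices.

For $k<K$ the total variation of $\phi_k$ on $t\ge0$ is $\nu\ln(L^2R)$. The last two terms of $\phi$ together fall by $O(\ln L)$. Since $\frac32\nu=\frac{16}9$, we obtain

$$f(0)-f^*\le K\bigl(\tfrac{16}{9}L+O(\ln L)\bigr). \tag{16}$$

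Moreover $\phi(\tau_K)-\phi(L\tau_K)\ge\nu\ln(L/2)-1/L>1$, so

$$f(x)\le f^*+1\quad\text{implies}\quad t>\tau_K. \tag{17}$$

Finally we extend the function to the whole space, so that the difficulty does not depend on calls falling outside the domain. For $\alpha>1$ put $P(\alpha)=L^2(u-1-\ln u)$, where $u=L(\alpha-1)$, and define

$$\hat f(x)=(1+C/L)\min_{\alpha>1,\ x/\alpha\in\Omega}\bigl\{\alpha\,(f(x/\alpha)-f^*)+P(\alpha)\bigr\}. \tag{18}$$

**Lemma 4:**

*For a suitable $C$ and all large $m$, the function $\hat f$ is finite and self-concordant on $R^m$, whatever the value of $K$ and the regular matrices $G_k$.*

This is proved in Appendix 2.

Since $P\ge0$ and $P(1+1/L)=0$, the minimum of $\hat f$ is zero and is attained. By (16), $\hat f(0)\le KD_+$ if the constant in $D_+$ is large enough.

The value and gradient of $\hat f$ at $x$ are determined by the values and gradients of $f$ on the ray through $x$. Its Hessian requires in addition the Hessians of $f$ on that ray. In particular the data at $x_0=0$ do not depend on the matrices. By (17), $\hat f(x)\le1$ only if the ray through $x$ meets $\Omega$ at a point with $t>\tau_K$.

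## 7. The cost of following the valley

By (14), passing the $k$th bend requires an approximate null vector of $G_k$. The next lemma, proved in Appendix 3, shows that this needs nearly $m$ products with $G_k^TG_k$.

**Lemma 5:**

*Let $G$ be an $(m-1)\times m$ matrix of independent standard normal variables. Suppose that a procedure chooses $k\le m-2$ vectors $v_i$ in turn, and is told $G^TGv_i$ after each choice. The probability that their span contains a non-zero $v$ with $|Gv|\le\eta m^{-1/2}|v|$ is at most*

$$\left(2.35\,\eta\,\frac{m-1}{m-k-1}\right)^{1/2}.$$

*Moreover, $G$ is regular with probability $1-O(1/L)$.*

Take $K=\lfloor\Delta/D_+\rfloor$; there is nothing to prove if $K=0$. Choose $G_1,\dots,G_K$ independently from this distribution, conditioned on being regular. If $n>m$, add to $\hat f$ half the sum of squares of the remaining variables, and project all calls on to $R^m$. Only the inequalities $m\le n$ and $m\le w$ will be used.

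Consider any method, and regard its output as a final call, free of charge. Say that a call *reaches level $k$* if the linear span of its subspace meets $\Omega$ at a point with $t\ge\tau_k$. Since $\Omega$ is convex and contains 0, this happens exactly when the span meets $E_k$ at $t=\tau_k$.

Whether a call reaches level $k$ depends only on $G_1,\dots,G_k$. If it does not, its answer also depends only on these matrices.

Let $i_k$ be the index of the first call to reach level $k$, so that $i_0\le i_1\le\cdots$. A successful run reaches level $K$. For $1\le k\le K$, call stage $k$ *short* if $i_k$ is finite and the calls $i_{k-1},\dots,i_k-1$ cost less than $m-3m/L$ in total. Since $w\ge m$, none of these can be a call for the Hessian.

Condition on $G_1,\dots,G_{k-1}$ and on the method's random choices. This fixes $i_{k-1}$, the subspace named in that call, and the linear map $x\mapsto\hat x_k$, all without reference to $G_k$.

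From then on we can simulate the method by products with $G_k^TG_k$. For each call we extend a basis of the span of the vectors $\hat x_k$ named since call $i_{k-1}$, and request the products with the new basis vectors. These determine $q_k$ and its gradient throughout the span. They therefore decide whether level $k$ has been reached and, if it has not, supply the values and gradients called for. The simulation stops at call $i_k$, or as soon as the stage can no longer be short.

The first call needs at most $m/L+1$ products, and each later call at most one. In a short stage the simulation thus uses at most $m-1-m/L$ products. By (14), its span then contains a vector of the kind described in Lemma 5, with $\eta=4L^{-2}$.

For unconditioned $G_k$ this has probability at most $(9.4/L)^{1/2}$. Conditioning on regularity at most doubles the probability. Each stage is therefore short with probability at most $p=7/\sqrt L$.

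By Markov's inequality, with probability at least $\frac23$ there are at most $3pK$ short stages. If the method succeeds with probability at least $\frac12$ for every function, then some successful run has this property. That run costs at least

$$(1-3p)\,K\,(m-3m/L).$$

This proves the lower bound in (5) and completes the proof of the theorem.

## 8. Conclusions

On self-concordant functions, cycles of the kind observed by Murtagh and Sargent cannot be removed by any choice of updating formula. In the worst case and for large $n$, a known Hessian is good for a decrease of about $\frac{16}{9}\ln n$, and the next such decrease costs about $n$ further gradients. No variable metric method can therefore have a bound of the form $O(n+\Delta)$ on this class, or any bound of smaller order than $n\Delta/\ln n$.

The theorem also bears on their doubts about line searches. Exact minimisation along every line does not change the leading term even when it is supplied free. The same is true of minimisation over subspaces of dimension up to $n/\ln n$, formed from the previous subspace and one new point. If Hessians are available at a large price $w<n$, it is asymptotically optimal to buy one after each decrease of about $\frac{16}{9}\ln w$.

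These are worst-case statements for large dimension, and they do not describe the non-convex test problems of the 1970 paper. The algorithm of Section 5 has large logarithmic overheads, and no numerical claim is made for it. We have not shown that any updating formula in common use attains the bound.

## Appendix 1

### Self-concordance of a single valley

We prove Lemma 3. The domain is convex and $F$ tends to infinity at its boundary. Put

$$\Phi=\tfrac34F=-\ln(t^{4/3}-|y|^2)+\tfrac49\ln t.$$

We must show that along every line $\Phi''>0$ and

$$|\Phi'''|\le\tfrac{4}{\sqrt3}(\Phi'')^{3/2}. \tag{1.1}$$

The substitution $(t,y)\mapsto(\kappa t,\kappa^{2/3}y)$ changes $\Phi$ by a constant, so we may work at $t=1$. Take the line $(1+\frac32cs,\ y+sh)$, and put $M=1/(1-|y|^2)\ge1$. Factorise

$$M\bigl[(1+cs)^2-|y+sh|^2\bigr]=(1+a_1s)(1+a_2s).$$

Then $(c-a_1)(c-a_2)=-M|h-cy|^2\le0$. So $a_1$ and $a_2$ are real, and $c$ lies between them. Using

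$$(1+\tfrac32cs)^{4/3}=(1+cs)^2-\tfrac12c^2s^2-\tfrac16c^3s^3+O(s^4),$$

we find at $s=0$

$$V=\Phi''=a_1^2+a_2^2+(M-1)c^2,$$

$$U=-\Phi'''=2(a_1^3+a_2^3)+3Mc^2(a_1+a_2)-(M+3)c^3.$$

If $V=0$ then $a_1=a_2=c=0$, and hence $h=0$. This proves positive-definiteness.

Write $a_{1,2}=a\pm d$ and $c=a+e$. Put $p=d^2-e^2\ge0$ and $v=(M-1)c^2\ge0$. Then

$$V=2a^2+2e^2+2p+v,$$

$$U=6a^3+6ae^2-4e^3+12ap+(5a-e)v.$$

Reversing the line if necessary, assume that $a\ge0$. We have first

$$U\ge-|e|(4e^2+v)\ge-\sqrt2\,V^{3/2}.$$

If $e\ge-a$, then $6ae^2-4e^3\le12ae^2$ and $5a-e\le6a$. Hence

$$U\le6a^3+6a(V-2a^2)=6aV-6a^3\le\tfrac{4}{\sqrt3}V^{3/2}.$$

If $e<-a$, write $a=r\sin\vartheta$ and $e=-r\cos\vartheta$, with $0\le\vartheta\le\pi/4$. Both $6\sin\vartheta+4\cos^3\vartheta$ and $5\sin\vartheta+\cos\vartheta$ increase on this interval. Consequently

$$6a^3+6ae^2-4e^3\le4\sqrt2\,r^3,\qquad 6a\le5a-e\le3\sqrt2\,r,$$

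and

$$U\le4\sqrt2\,r^3+3\sqrt2\,r(V-2r^2)=\sqrt2\,(3rV-2r^3)\le2V^{3/2}.$$

These three bounds give (1.1). Q.E.D.

## Appendix 2

### Joining and extending the valleys

We prove Lemma 4. The function $f$ of (15) is smooth on $\Omega$. At a boundary point either $t=-1$ or, by (13), some $q_j$ with $\psi_j=1$ equals 1. Hence $f$ tends to infinity at the boundary.

Fix a point of $\Omega$ and a direction, and denote derivatives in that direction by primes. Let $k$ be the largest index in $\{0,\dots,K\}$ with $\tau_k\le t$, taking $k=0$ if there is none. Let $J=\{k,k+1\}$ if $k<K$ and $t>2\tau_k$, and let $J=\{k\}$ otherwise. Apart from a linear term,

$$f=\sum_{j\in J}F_j+\sum_{j\notin J}\phi_j+\Theta. \tag{2.1}$$

The remainder $\Theta$ contains the terms $\nu\ln(t+L\tau_{j+1})$ for $j\in J$, $j<K$. When $\tau_k\le t\le2\tau_k$ it also contains $-\frac43\psi_j\ln(1-q_j)$ for $j=k\pm1$, where these are defined.

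Let $V$ be the second derivative of the first sum in (2.1). By Lemma 3, its third derivative is at most $2V^{3/2}$ in modulus. The local unit ball of $F_k$ lies in $E_k$, so

$$|t'|\le(t+T_k)\sqrt V. \tag{2.2}$$

Each $\phi_j$ is convex, and direct differentiation gives

$$|\phi_j'''|\le\frac{3|t'|}{t+T_j}\,\phi_j''.$$

For $j<K$ this reduces to $2(a^3-b^3)\le3a(a^2-b^2)$ for $0\le b\le a$.

Also $t+T_k\le(1+1/L)(t+T_j)$ for every $j$, because $t\ge LT_k$ whenever there is an index $j<k$. Let $v\ge0$ be the second derivative of the second sum in (2.1). The first two sums together then have third derivative of modulus at most

$$2V^{3/2}+3(1+1/L)\,v\sqrt V\le2(1+1/L)(V+v)^{3/2}. \tag{2.3}$$

We next show that

$$\Theta''=O(L^{-2})\,V,\qquad\Theta'''=O(L^{-2})\,V^{3/2}. \tag{2.4}$$

For the terms $\nu\ln(t+L\tau_{j+1})$ this follows from (2.2), since $(t+T_k)/(t+L\tau_{j+1})\le2/L$.

For the other terms use the coordinates $X=(t/\tau_k,\ z_k/\tau_k^{2/3})$. The part of $E_k$ with $\tau_k\le t\le2\tau_k$ has $|X|=O(1)$, and contains the ball of radius $\frac12$ about $(\frac32,0)$. A local unit ball of $F_k$ centred in this part is symmetric and lies in $E_k$. Its extent in the first coordinate is therefore bounded, and hence so is its diameter. Thus $|X'|=O(\sqrt V)$.

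Now $q_j=|\Lambda X|^2\chi(t/\tau_k)$, where $\Lambda$ is linear and $\chi=((\tau_k+T_j)/(t+T_j))^{4/3}$. On $[1,2]$ the function $\chi$ is bounded above and away from zero, and its first three derivatives are bounded. Applying (13) on the ball gives $\|\Lambda\|=O(1/L)$. The first three derivatives of $\psi_j\ln(1-q_j)$ with respect to $X$ are therefore $O(L^{-2})$, and (2.4) follows.

Combining (2.3) and (2.4), we have $f''>0$ and

$$|f'''|\le(2+O(1/L))(f'')^{3/2}. \tag{2.5}$$

Next let $\Psi(x,\alpha)$ be the expression in braces in (18). Its domain is open and convex, and it tends to infinity at the boundary. For a direction $(x',\alpha')$ put $\xi=(x'-\alpha'x/\alpha)/\alpha$. With the derivatives of $f$ taken at $x/\alpha$,

$$\Psi''=\alpha\nabla^2f[\xi,\xi]+\frac{L^2\alpha'^2}{(\alpha-1)^2},$$

$$\Psi'''=\alpha\nabla^3f[\xi,\xi,\xi]-3\alpha'\nabla^2f[\xi,\xi]-\frac{2L^2\alpha'^3}{(\alpha-1)^3}.$$

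Thus $\Psi''>0$ and $|\alpha'|/(\alpha-1)\le\sqrt{\Psi''}/L$. Since $\alpha>1$, it follows that $\Psi$ also satisfies (2.5).

For every $x$, all large $\alpha$ are admissible, because 0 is interior to $\Omega$. Since $\Psi\ge P(\alpha)\to\infty$, there is a unique minimiser $\alpha(x)$. It is smooth by the implicit function theorem.

Along any line in $x$, the identity $\partial\Psi/\partial\alpha=0$ and its derivative remove all terms involving higher derivatives of $\alpha(x)$. The second and third derivatives of $\Psi(x,\alpha(x))$ are therefore those of $\Psi$ in the tangent direction $(x',\alpha')$. So the minimum also satisfies (2.5), and multiplying it by $1+C/L$ gives (1). Q.E.D.

## Appendix 3

### Products with a random matrix

We prove Lemma 5, using two published bounds for matrices of independent standard normal variables.

- For a square matrix $A$ of order $m$, $\Pr(\|A^{-1}\|\ge r)\le2.35\sqrt m/r$ (Sankar, Spielman and Teng, 2006).
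- For a $d\times m$ matrix $G$, $\Pr(\|G\|>\sqrt d+\sqrt m+r)\le e^{-r^2/2}$ (Davidson and Szarek, 2001).

The null direction of $G$ is uniformly distributed. Hence $|\zeta|$ is distributed as the length of a standard normal vector in $R^{m-1}$ divided by the modulus of an independent standard normal variable. Together with the two bounds, this shows that (11) fails with probability $O(1/L)$.

For the main assertion, we may assume that the procedure is deterministic and chooses exactly $k$ orthonormal vectors. Extend it arbitrarily to answers for which it is undefined. We compare its behaviour on $W=G^TG$ when $G$ has $d=m-1$ rows and when it has $d=m$ rows. Put $W_0=W$ and

$$W_i=W_{i-1}-\frac{W_{i-1}v_iv_i^TW_{i-1}}{v_i^TW_{i-1}v_i}.$$

Then $W-W_i$ is the matrix which the symmetric rank-one formula builds from zero, and it is known after $i$ answers. Given the earlier answers, $Wv_i$ and $W_{i-1}v_i$ determine each other.

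As in Braverman *et al.* (2020), $W_i$ is conditionally distributed as $\Gamma_i^T\Gamma_i$, where $\Gamma_i$ is a standard normal matrix with $d-i$ rows acting on the orthogonal complement of $v_1,\dots,v_i$. To see this by induction, rotate the rows of $\Gamma_{i-1}$ so that $\Gamma_{i-1}v_i$ becomes $\rho_i\ge0$ times the first coordinate vector. This rotation is independent of the other columns, so

$$W_{i-1}v_i=\rho_i^2v_i+\rho_i\xi_i,$$

where $\xi_i$ is the rest of the first row. Here $\rho_i$ has the chi distribution with $d-i+1$ degrees of freedom, and $\xi_i$ is an independent standard normal vector in the new complement. The remaining rows are independent of both, and they form $\Gamma_i$.

The two distributions of the answers therefore differ only through the $\rho_i$. Let $c_j\le\sqrt j$ be the mean of the chi distribution with $j$ degrees of freedom. The likelihood ratio of $d=m-1$ to $d=m$ is $\prod_{i=1}^k c_{m-i}/\rho_i$. When $d=m$ its second moment is

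$$\prod_{i=1}^k\frac{c_{m-i}^2}{m-i-1}\le\prod_{i=1}^k\frac{m-i}{m-i-1}=\frac{m-1}{m-k-1}.$$

The event in the lemma is determined by the answers. When $d=m$ it implies $\|G^{-1}\|\ge\sqrt m/\eta$, and so has probability at most $2.35\,\eta$. The Cauchy–Schwarz inequality now gives the stated bound for $d=m-1$. Q.E.D.
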